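\documentclass{amsart}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\q{\mathbf{q}}
\def\bv{\mathbf{v}}
\def\X{\mathbf{X}}
\def\M{\mathbf{M}}
\def\A{\mathbf{A}}
\def\B{\mathbf{B}}
\def\E{\mathbf{E}}
\def\cS{\mathcal{S}}
\def\cZ{\mathcal{Z}}
\def\Sym{\mathfrak{S}_m}
\def\ball{\mathbb{B}}
\def\gen{\operatorname{gen}}

\begin{document}
\title[Self-training]{On the Christoffel function and self-training in classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Christoffel function classifier of degree $t$ when it is retrained on its own predictions. For every compactly supported density on $\R^n$, it reproduces without error some partition into any prescribed number of classes, and at least $\binom{n+2t}{n}-1$ partitions into two classes. For the uniform distribution on an ellipsoid, every such two-class partition is unstable, and generically one of two classes disappears after finitely many rounds. Labels away from the class boundaries persist for a number of rounds of order $t^2$, and this order is sharp.
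\end{abstract}

\maketitle

\section{Introduction}
This note is about the classifier proposed by Lasserre \cite{Las}. Data are distributed on $\X\subset\R^n$ according to a probability measure $\phi$, and noiseless labels split $\X$ into classes $\A=(A_1,\ldots,A_m)$. Each class is scored by the Christoffel function (CF) of degree $t$ of the restriction of $\phi$ to that class, and a point is given the label with the highest score. Under a lower bound on the density, it is proved in \cite{Las} that points at a fixed distance from the class boundaries are labeled correctly once $t$ is large. General background on the CF in data analysis can be found in \cite{LPP}.

At a fixed degree, the classifier turns the partition $\A$ into another partition $T_t\A$. So one may ask: \emph{are there partitions that it reproduces exactly, and does one reach them by retraining it on its own predictions?} The later work on the CF that we know of, for instance on support estimation \cite{VBP}, density recovery \cite{BHV} and pointwise asymptotics \cite{Huang}, lets $t$ grow for a given measure. To our knowledge neither the fixed points nor the iterates of $T_t$ have been considered.

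\paragraph{Contribution}
We first show that retraining decreases the determinant of the moment matrix of the joint distribution of points and labels. Hence every limit point of the iterates is an \emph{exact} partition, that is, one that the classifier reproduces with zero error (Theorem \ref{th-descent}). In this respect $T_t$ resembles Lloyd's algorithm \cite{Lloyd} and threshold dynamics \cite{EO}. We then prove that exact partitions into $m$ nonempty classes exist for every $m$, every $t\geq1$ and every compactly supported density. When $m$ is a prime power there are at least
\[(m-1)\Big[\binom{n+2t}{n}-2\Big]+1\]
of them (Theorem \ref{th-count}).

Our main result, Theorem \ref{th-collapse}, concerns two classes and the uniform distribution on an ellipsoid, in any dimension and at any degree. \emph{Given two distinct nested choices $A\subset B$ of the first class, after finitely many rounds either $A$ has disappeared or $B$ has filled the ellipsoid.} So all exact two-class partitions are unstable, and an open dense set of labelings ends in a constant classifier. This is a property of the geometry, since it fails on a dumbbell. It is an analogue of the theorem of Casten--Holland and Matano \cite{CH,Matano} that scalar reaction--diffusion equations with Neumann conditions have no stable patterns on convex domains. Loss of signal under retraining is known for kernel and linear regression \cite{MFB,WYS}, where it comes from repeated linear shrinkage or projection. Here the labels are discrete and the map is nonlinear.

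Finally, labels away from the class boundaries remain correct for $c\,t^2$ rounds, and the exponent $2$ cannot be improved (Theorem \ref{th-time}). For densities bounded above and below, this extends the one-round guarantee of \cite{Las} to the largest possible order of rounds. We also show that the collapse occurs on large samples.

\subsection{Notation, definitions and preliminary results}
We write $\R[\x]_t$ for the polynomials of degree at most $t$ on $\R^n$, $s(t)=\binom{n+t}{n}$ for its dimension, and $\bv_t(\x)$ for the vector of its monomials. Throughout, $t\geq1$ and $\phi$ is an absolutely continuous probability measure with compact support $\X$. In particular the zero set of a nonzero polynomial is $\phi$-null. Subsets of $\X$ are Borel and are identified up to $\phi$-null sets. Thus $A$ is \emph{empty} if $\phi(A)=0$, and $A\subsetneq B$ implies $\phi(B\setminus A)>0$. We put $A^c=\X\setminus A$. Lebesgue measure is denoted by $|A|$, and $\ball(\z,r)$ is the open Euclidean ball, empty if $r\leq0$.

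\paragraph{Moment matrix}
For $A\subset\X$ let $\M_A:=\int_A\bv_t\bv_t^T\,d\phi$. For each $a>0$, the matrices $\M_A$ with $\phi(A)\geq a$ are uniformly positive definite. Indeed, the functions $0\leq h\leq1$ with $\int h\,d\phi\geq a$ form a weak-$\star$ compact set, on which $h\mapsto\int h\,\bv_t\bv_t^T\,d\phi$ is continuous with positive definite values.

\paragraph{Christoffel function}
The CF of the restriction of $\phi$ to $A$ is
\begin{equation}\label{def-CF}
\Lambda_A(\x):=\min\Big\{\int_Ap^2\,d\phi:\ p\in\R[\x]_t,\ p(\x)=1\Big\}.
\end{equation}
It is nondecreasing in $A$, and $\Lambda_A\leq\phi(A)$. If $A$ is nonempty, let
\[K_A(\x,\y):=\bv_t(\x)^T\M_A^{-1}\bv_t(\y),\qquad K_A(\x):=K_A(\x,\x).\]
Then $\Lambda_A=1/K_A$, $\int_AK_A(\x)\,d\phi(\x)=s(t)$, and $\int_AK_A(\x,\y)p(\y)\,d\phi(\y)=p(\x)$ for $p\in\R[\x]_t$; see \cite{LPP}.

Let $\kappa_t$ be the reciprocal of the CF of Lebesgue measure on the unit ball. There are $c_n,C_n>0$, depending only on $n$, such that
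\begin{equation}\label{ball}
\kappa_t(\x)\leq C_n\,t^{n+1}\quad(|\x|\leq1),\qquad
\kappa_t(\x)\geq\frac{c_n\,t^n}{t^{-1}+\sqrt{(1-|\x|)_+}}\quad(\x\in\R^n).
\end{equation}
For $|\x|\leq1$ see \cite{PX}, and \cite{Nevai} if $n=1$. The lower bound extends to $|\x|>1$ because $\kappa_t$ is nondecreasing along rays there. This is seen in the usual orthogonal basis, whose elements are products of a Jacobi polynomial in $2|\x|^2-1$ and a homogeneous harmonic polynomial \cite{DX}.

\paragraph{Configuration spaces}
Let $F(\R^d,m)$ be the set of $m$-tuples of distinct points of $\R^d$, and let $W:=\{w\in\R^m:\sum_jw_j=0\}$. The symmetric group $\Sym$ acts on both by permutation. We use the following result from \cite[Theorem 1.2]{BZ}; see also \cite{KHA}.

\begin{theorem}\label{th-BZ}
If $d\geq2$ and $m\geq2$ is a prime power, then every continuous $\Sym$-equivariant map $F(\R^d,m)\to W^{d-1}$ has a zero.
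\end{theorem}

\subsection{Setting}
A \emph{labeling} is an ordered partition $\A=(A_1,\ldots,A_m)$ of $\X$, with empty classes allowed. The distance between two labelings is the probability that they disagree. The labeling $T\A=T_t\A$ gives to $\x$ the label
\begin{equation}\label{def-T}
\arg\max_j\ \Lambda_{A_j}(\x),
\end{equation}
with ties resolved in favor of the smallest index. The restrictions of $\phi$ are not renormalized. This is the ideal classifier of \cite{Las}, in which $\Lambda_{A_j}(\x)$ is the value at $(\x,j)$ of a CF of the joint distribution of points and labels.

The sequence $(T^k\A)_{k\geq0}$ is the \emph{trajectory} of $\A$, and $\A$ is \emph{exact} if $T\A=\A$. An \emph{exact partition into $m$ classes} is an exact labeling with no empty class, considered up to renumbering of the classes.

\section{Main result}
Sections \ref{sec-descent} and \ref{sec-count} apply to every $\phi$ and every $m$. Section \ref{sec-collapse} proves the collapse on ellipsoids. The dependence on $t$ is studied in Section \ref{sec-time}, and samples in Section \ref{sec-sample}.

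\subsection{A determinant that decreases}\label{sec-descent}
Call $\A$ \emph{regular} if its nonempty classes have pairwise distinct moment matrices. Let $\cS$ be the set of labelings such that, for all $i\neq j$, some nonzero $q_{ij}\in\R[\x]_{2t}$ is nonnegative on $A_i$ and nonpositive on $A_j$.

\begin{lemma}\label{lem-basic}
(i) There is $\eta\in(0,1/m]$ such that every class of mass less than $\eta$ in $\A$ is empty in $T\A$.

(ii) If $\A$ is regular, then ties in \eqref{def-T} form a null set, $T$ is continuous at $\A$, and $T(\pi\A)=\pi T\A$ for all $\pi\in\Sym$.

(iii) The set $\cS$ contains the range of $T$, consists of regular labelings, and is compact.
\end{lemma}

\begin{proof}
(i) Some class has mass at least $1/m$. By uniform positive definiteness, its CF is bounded below on $\X$ by a constant $\eta>0$ independent of $\A$. Now use $\Lambda_{A_j}\leq\phi(A_j)$.

(ii) Let $A_i,A_j$ be nonempty with $i\neq j$. Let $\lambda$ run over the eigenvalues of $\M_{A_j}^{-1}\M_{A_i}$, which are positive and not all equal to $1$. Then
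\[\int_{A_i}(K_{A_j}-K_{A_i})\,d\phi-\int_{A_j}(K_{A_j}-K_{A_i})\,d\phi=\sum_\lambda(\lambda+\lambda^{-1}-2)>0.\]
So $K_{A_j}-K_{A_i}$ is a nonzero polynomial. Hence ties are null, which gives $T(\pi\A)=\pi T\A$. For each $\x$, the map $A\mapsto\Lambda_A(\x)$ is continuous, also at $A=\emptyset$. Continuity of $T$ at $\A$ follows by dominated convergence.

(iii) If classes $i$ and $j$ of $T\A$ are nonempty, take $q_{ij}=K_{A_j}-K_{A_i}$. It is nonzero, since otherwise the larger index would never be selected. If one of the two classes is empty, take a constant. Hence $T\A\in\cS$.

If $\A\in\cS$ and $A_i,A_j$ are nonempty, then $\int_{A_i}q_{ij}\,d\phi>0>\int_{A_j}q_{ij}\,d\phi$. So $\M_{A_i}\neq\M_{A_j}$.

Given a sequence in $\cS$, normalize its polynomials $q_{ij}$. Along a subsequence they converge to nonzero limits $q^*_{ij}$, and the indicators of the classes converge weak-$\star$ to functions $h_i\geq0$ with sum $1$. Almost everywhere, $h_i=0$ on $\{q_{ij}^*<0\}$ and $h_j=0$ on $\{q_{ij}^*>0\}$. So $h_ih_j=0$, and the $h_i$ are the indicators of a labeling in $\cS$. Weak-$\star$ convergence of indicators to an indicator implies convergence in $L^1(\phi)$.
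\end{proof}

Define the continuous function
\[D(\A):=\prod_{j=1}^m\det\M_{A_j}.\]
It is the determinant of the joint moment matrix of \cite{Las}, when the Lagrange basis is used for the label variable. The argument that follows adapts the proof of the concentration step of Rousseeuw and Van Driessen \cite{RVD}.

\begin{theorem}\label{th-descent}
One has $D(T\A)\leq D(\A)$. If $\A$ has no empty class, equality holds if and only if $\A$ is exact. Every trajectory has limit points, and all of them are exact. Their nonempty classes are those that never become empty along the trajectory.
\end{theorem}

\begin{proof}
Empty classes stay empty, so assume that there are none, and let $\B=T\A$. Then
\begin{equation}\label{trace}
\sum_j\operatorname{tr}(\M_{A_j}^{-1}\M_{B_j})=\int\min_jK_{A_j}\,d\phi\leq\sum_j\int_{A_j}K_{A_j}\,d\phi=m\,s(t).
\end{equation}
The $m\,s(t)$ eigenvalues of the matrices $\M_{A_j}^{-1}\M_{B_j}$ are therefore nonnegative with mean at most $1$. So their product $D(\B)/D(\A)$ is at most $1$.

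If the product equals $1$, then $\M_{B_j}=\M_{A_j}$ for all $j$, and equality holds in \eqref{trace}. The first fact shows that $\A$ is regular, because $\B$ is. The second shows that $K_{A_j}$ is minimal almost everywhere on $A_j$. As ties are null, $\A=\B$.

Along any trajectory the set of nonempty classes is eventually constant, and we discard the others. The remaining masses are at least $\eta$. Limit points $\E$ exist by compactness of $\cS$. By continuity $D(T\E)=\lim_kD(T^k\A)=D(\E)>0$, so $\E$ is exact.
\end{proof}

\subsection{Existence and number of exact partitions}\label{sec-count}
Exact partitions cannot be obtained by minimizing $D$, which vanishes when a class is empty. We use topology to find trajectories along which no class is lost. The count follows the Lusternik--Schnirelmann scheme; see \cite{RS} for maps with a Lyapunov function and \cite{Karasev} for the genus of configuration spaces.

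\begin{theorem}\label{th-count}
(i) For every $m\geq2$ there is an exact partition into $m$ classes.

(ii) If $m$ is a prime power, there are at least $(m-1)(s(2t)-2)+1$ of them.
\end{theorem}

\begin{proof}
Let $\cZ_k$ be the set of $\A\in\cS$ such that all classes of $\A,T\A,\ldots,T^k\A$ have mass at least $\eta$. These sets are compact and decreasing, and $\cZ:=\bigcap_k\cZ_k$ satisfies $T\cZ\subset\cZ$. Let $\omega_k(\A)\in\R^m$ be the vector of masses of $T^k\A$, and let $\bar\omega=(1/m,\ldots,1/m)$. By Lemma \ref{lem-basic}, $\omega_k$ is continuous and equivariant on $\cS$, and for $\A\in\cS$,
\begin{equation}\label{balanced}
\omega_k(\A)=\bar\omega\quad\Longrightarrow\quad\A\in\cZ_k.
\end{equation}

(i) For $w$ in the probability simplex of $\R^m$, cut $\X$ by hyperplanes orthogonal to the first axis into consecutive slabs of masses $w_1,\ldots,w_m$. This defines $\A(w)\in\cS$, continuously in $w$. Since empty classes stay empty, $w\mapsto\omega_k(\A(w))$ maps each face of the simplex into itself. Such a map is onto, by Brouwer's theorem. By \eqref{balanced} every $\cZ_k$ is nonempty, and hence so is $\cZ$. Apply Theorem \ref{th-descent} to an element of $\cZ$.

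(ii) Put $d=s(2t)\geq3$, and suppose that there are at most $(m-1)(d-2)$ exact partitions. Let $c_1<\cdots<c_\nu$ be the values of $D$ on them, so that $\nu\leq(m-1)(d-2)$, and put $c_{\nu+1}=\infty$.

Call an $\Sym$-invariant open subset of $\cS$ \emph{simple} if it admits a continuous equivariant map to the discrete space $\Sym$. For a compact invariant $C\subset\cS$, let $\gen C$ be the least number of simple sets needed to cover $C$. Preimages of simple sets under $T$ are simple, so $TC\subset C'$ implies $\gen C\leq\gen C'$. The exact labelings with no empty class form finitely many free orbits. The union $U$ of small disjoint balls of equal radius around them is therefore simple.

Write $\cZ(c):=\cZ\cap\{D\leq c\}$. We claim that for $i=0,\ldots,\nu$,
\[\gen\cZ(c)\leq i\quad\text{whenever }c<c_{i+1}.\]
For $i=0$ the set is empty, by Theorem \ref{th-descent}. Assume the claim for $i-1$. On the compact set $\cZ(c_i)\setminus U$ one has $D\circ T<c_i$, so $T$ maps this set into some $\cZ(c')$ with $c'<c_i$. Adding $U$ to the resulting cover gives $\gen\cZ(c_i)\leq i$. By compactness the same open sets cover $\cZ(c_i+\varepsilon)$ for some $\varepsilon>0$. Now let $c<c_{i+1}$. Along a trajectory starting in $\cZ(c)$, $D$ tends to one of $c_1,\ldots,c_i$. So the increasing open sets $\{D\circ T^k<c_i+\varepsilon\}$ cover $\cZ(c)$, and $T^k\cZ(c)\subset\cZ(c_i+\varepsilon)$ for some $k$. This proves the claim.

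Thus $\cZ$ is covered by simple sets $V_1,\ldots,V_\nu$, with equivariant maps $\pi_i:V_i\to\Sym$. They also cover $\cZ_k$ for some $k$. Choose continuous invariant functions $\chi_i\geq0$ on $\cS$ with $\{\chi_i>0\}=V_i$. Since $\nu\leq\dim W^{d-2}$, generic vectors $z_1,\ldots,z_\nu\in W^{d-2}$ remain linearly independent when an arbitrary permutation is applied to each of them. The map
\[\Phi(\A):=\sum_{i:\ \A\in V_i}\chi_i(\A)\,\pi_i(\A)\,z_i\ \in W^{d-2}\]
is then continuous and equivariant on $\cS$, and has no zero on $\cZ_k$.

Identify $\R[\x]_{2t}$ with $\R^d$. For $\q=(q_1,\ldots,q_m)\in F(\R^d,m)$, let $\A(\q)\in\cS$ be the labeling $\x\mapsto\arg\min_jq_j(\x)$. It is continuous and equivariant in $\q$. By \eqref{balanced}, the equivariant map
\[\q\mapsto\big(\Phi(\A(\q)),\ \omega_k(\A(\q))-\bar\omega\big)\in W^{d-1}\]
has no zero. This contradicts Theorem \ref{th-BZ}.
\end{proof}

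\begin{remark}
The bound is attained for $n=t=1$, $m=2$ and the uniform distribution on $[-1,1]$. Work with Lebesgue measure. An exact partition is given by the sign of a quadratic, and an interval $A$ has $K_A=4/|A|$ at both ends. So a single cut must be at $0$. If $A$ is an inner interval, then $K_{A^c}$ has equal values at the ends of $A$, so $A$ and $A^c$ have the same mean. Hence $A=[-r,r]$ with
\[\frac2r=\frac1{2(1-r)}+\frac{3r^2}{2(1-r^3)},\]
and this equation has one root in $(0,1)$. Thus there are exactly two exact partitions.
\end{remark}

\subsection{Collapse on an ellipsoid}\label{sec-collapse}
Now let $m=2$, and identify a labeling with its first class $A$. Call $A$ \emph{proper} if $A\neq\emptyset,\X$. We say that $A$ \emph{survives} if every $T^kA$ is proper, and that it \emph{collapses} otherwise.

\begin{theorem}\label{th-collapse}
Let $\phi$ be uniform on a solid ellipsoid $\X\subset\R^n$, with $n,t\geq1$. If $A\subsetneq B\subset\X$, then there is $k$ such that $T^kA=\emptyset$ or $T^kB=\X$.
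\end{theorem}

The proof rests on three lemmas. The map $T$ is unaffected by affine changes of variables and by multiplying $\phi$ by a constant. So we work with Lebesgue measure on the closed unit ball if $n\geq2$, and on $\X=[0,1]$ if $n=1$. Let $G=SO(n)$, which is connected and commutes with $T$. A set or function is \emph{radial} if it is $G$-invariant; for $n=1$ this is no restriction. For a radial function $f$ on $\X$ we write $f(r)$ for its value on $\{|\x|=r\}$.

For proper $A$ one has
\[TA=\{q_A\geq0\},\qquad q_A:=K_{A^c}-K_A.\]
By \eqref{def-CF}, $T$ preserves inclusion. Moreover, since $\M_{B\setminus A}\succ0$ when $B\setminus A$ is nonempty,
\begin{equation}\label{strict}
A\subsetneq B\text{ proper}\quad\Longrightarrow\quad q_A<q_B\text{ at every point of }\X.
\end{equation}
The first lemma uses the sliding argument by which stable states of order-preserving systems are shown to be symmetric; see \cite{OM}.

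\begin{lemma}\label{lem-slide}
Let $A\subsetneq B$ both survive, and let $(E,F)$ be a limit point of $(T^kA,T^kB)$. Then $gE\subset F$ for all $g\in G$. In particular, if $E=F$ then $E$ is radial.
\end{lemma}

\begin{proof}
By Theorem \ref{th-descent}, $E$ and $F$ are proper and exact. By \eqref{strict} and compactness of $\X$, $q_{gA}=q_A\circ g^{-1}<q_B$ for $g$ in a neighborhood of the identity. For these $g$ we get $gT^kA\subset T^kB$ for all $k\geq1$, and so $gE\subset F$.

If $E=F$, then $gE=E$ for these $g$, which generate $G$. If $E\neq F$, consider the nonempty closed set $\{g:gE\subset F\}$. For $g$ in this set, $gE\subsetneq F$ because $|E|<|F|$. Both sets are exact, so by \eqref{strict} the inclusion persists for nearby $g$. The set is thus open, and equals $G$.
\end{proof}

Rotations give no information about radial sets. For these we use dilations, and the boundary of $\X$ contributes a term of the right sign.

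\begin{lemma}\label{lem-expand}
Let $E$ be proper, exact and radial. There is $L\geq1$ such that
\[|T^LB\setminus T^LA|\geq2\,|B\setminus A|\]
for all $A\subset B$ sufficiently close to $E$.
\end{lemma}

\begin{proof}
The function $q:=q_E$ is a nonzero polynomial in $r=|\x|$. Let $r_1<\cdots<r_J$ be its sign changes in $(0,1)$. Then $J\geq1$ since $E$ is proper. Put $r_0=0$ and $r_{J+1}=1$. Labelings near $E$ are regular, so we may exchange the two classes and assume that $E$ contains the shell $\{r_J<|\x|<1\}$. Then $\sigma_i:=(-1)^{J-i}$ equals $1$ exactly when $E$ lies on the outer side of the radius $r_i$, and $\sigma_iq'(r_i)=|q'(r_i)|$.

Let $\Sigma_i=\{\x\in\X:|\x|=r_i\}$, with surface measure $dS$ (counting measure if $n=1$). Put $H(\x,\y):=K_E(\x,\y)^2+K_{E^c}(\x,\y)^2$, and define nonnegative radial polynomials
\[h_i(\x):=\int_{\Sigma_i}H(\x,\y)\,dS(\y)\quad(1\leq i\leq J),\qquad
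w(\x):=\int_{\Sigma_{J+1}}K_E(\x,\y)^2\,dS(\y).\]

\emph{Step 1: a dilation identity.} For $C\in\{E,E^c\}$ and $p=K_C(\x,\cdot)$, the reproducing property gives
\[\int_C\operatorname{div}\big(\y\,p(\y)^2\big)\,d\y=n\,p(\x)+2\,\x\cdot\nabla p(\x)=n\,K_C(\x)+\x\cdot\nabla K_C(\x).\]
Evaluate the left side by the divergence theorem, and subtract the case $C=E$ from the case $C=E^c$. This yields $nq+\x\cdot\nabla q=\sum_j\sigma_jr_jh_j-w$. As $q(r_i)=0$,
\begin{equation}\label{dilation}
r_i\,q'(r_i)=\sum_{j=1}^J\sigma_jr_j\,h_j(r_i)-w(r_i),\qquad1\leq i\leq J.
\end{equation}

\emph{Step 2: positivity.} We claim that
\begin{equation}\label{positive}
h_i>0\ \text{ on }[r_{i-1},r_{i+1}],\qquad\text{and}\qquad w(r_1)>0\ \text{ if }J=1.
\end{equation}
Radial polynomials are polynomials in $\tau$, where $\tau(\y)=|\y|^2$ if $n\geq2$ and $\tau(y)=y$ if $n=1$. Let $C\in\{E,E^c\}$, put $a=\tau(\x)$, and suppose that $K_C(\x,\cdot)$ vanishes on a sphere $\{\tau=b\}$. Its average $\bar p$ over $G$ also vanishes there, and $\int_C\bar p\,f=f(\x)$ for every radial $f\in\R[\x]_t$. Taking $f=1$ and then $f=\bar p$ shows that $\bar p(\x)>0$, so $a\neq b$. Taking the polynomial $f=\bar p\,(\tau-a)/(\tau-b)$ gives
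\[\int_C\bar p^{\,2}\,\frac{\tau-a}{\tau-b}\,d\y=0.\]
This is impossible if $C$ avoids the shell between $\{\tau=a\}$ and $\{\tau=b\}$, or if $C$ is contained in it. When $r_{i-1}\leq|\x|\leq r_{i+1}$, one of the two classes avoids the shell between $\x$ and $\Sigma_i$. When $J=1$, $E$ is the shell between $\Sigma_1$ and $\Sigma_2$. This proves \eqref{positive}.

\emph{Step 3: a weight.} Put $u_j=r_j$ if $\sigma_j=1$, and $u_j=u$ if $\sigma_j=-1$, where $u>0$. By \eqref{positive}, $h:=\sum_ju_jh_j$ is positive on $\X$. We claim that for small $u$,
\begin{equation}\label{weight}
h(r_i)>u_i\,|q'(r_i)|,\qquad1\leq i\leq J.
\end{equation}
If $\sigma_i=1$, this follows from \eqref{dilation}, whose right side contains a strictly negative term: the term $j=i\pm1$ if $J\geq2$, and $-w(r_1)$ if $J=1$. If $\sigma_i=-1$, then $i<J$ and $h(r_i)\geq r_{i+1}h_{i+1}(r_i)>0$, a bound independent of $u$. So \eqref{weight} holds. Fix $\gamma>1$ and $b_i>|q'(r_i)|$ such that $h(r_i)>\gamma u_ib_i$ for all $i$.

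\emph{Step 4: expansion.} Let $A\subset B$ be close to $E$, and let $Z=B\setminus A$. The identity $\M_A^{-1}-\M_B^{-1}=\M_A^{-1}\M_Z\M_B^{-1}$ and its analogue for the complements give
\begin{equation}\label{resolvent}
q_B(\x)-q_A(\x)=\int_Z\big[K_A(\x,\y)K_B(\x,\y)+K_{A^c}(\x,\y)K_{B^c}(\x,\y)\big]\,d\y.
\end{equation}
The integrand tends to $H$ uniformly on $\X\times\X$ as $A,B\to E$.

Let $\varepsilon>0$, and let $\theta$ range over the unit vectors of $\X$. Choose disjoint closed intervals $I_i\subset(0,1)$ centered at $r_i$, containing no other zero of $q$, and so short that for $r\in I_i$, all $\theta$ and all $\y\in\X$,
\[|q'(r)|<b_i,\qquad h(r)\,r^{n-1}\geq\gamma u_ib_i\,r_i^{n-1},\qquad|H(r\theta,\y)-H(r_i\theta,\y)|\leq\varepsilon.\]
If $A$ and $B$ are close enough to $E$, then on each segment $I_i\theta$:
\begin{itemize}
\item $q_A$ and $q_B$ have the same signs as $q$ at the two ends;
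\item $q_A$ is Lipschitz with constant $b_i$;
\item $q_B-q_A\geq\beta_i(\theta):=\int_ZH(r_i\theta,\y)\,d\y-2\varepsilon|Z|$, by \eqref{resolvent}.
\end{itemize}
At one end $q_A>0$. At the other end $q_B<0$, and so $q_A<-\beta_i(\theta)$. Hence the part of the segment where $-\beta_i(\theta)<q_A<0$ has length at least $\beta_i(\theta)/b_i$ (trivially so if $\beta_i(\theta)\leq0$). On that part $q_A<0<q_B$, so it lies in $TB\setminus TA$. In polar coordinates,
\[\int_{TB\setminus TA}h\ \geq\ \gamma\sum_iu_i\,r_i^{n-1}\int\beta_i(\theta)\,d\theta\ =\ \gamma\int_Zh-2\gamma\varepsilon|Z|\sum_iu_i\int_{\Sigma_i}dS.\]
Fix $\gamma'\in(1,\gamma)$. Since $\min_\X h>0$, a small enough $\varepsilon$ gives
\[\int_{TB\setminus TA}h\ \geq\ \gamma'\int_{B\setminus A}h\]
for all $A\subset B$ in a neighborhood of $E$. Choose $L$ with $(\gamma')^L\min_\X h\geq2\max_\X h$. As $T$ is continuous at its fixed point $E$, the last inequality can be applied $L$ times in a smaller neighborhood.
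\end{proof}

The third lemma is in the spirit of the results of Matano \cite{Matano} and Dancer--Hess \cite{DH} on ordered pairs of equilibria.

\begin{lemma}\label{lem-nested}
There are no proper exact sets $E\subsetneq F$.
\end{lemma}

\begin{proof}
We first show that for every proper exact $C$ there is $\varepsilon>0$ such that
\begin{equation}\label{escape}
\sup_{k\geq0}|T^kP\setminus C|>\varepsilon\qquad\text{for all }P\supsetneq C.
\end{equation}
If $C$ is radial, this follows by iterating Lemma \ref{lem-expand}. Otherwise choose $g\in G$ and $0<\varepsilon<|gC\setminus C|$. If \eqref{escape} failed, then $P$ would survive, since $\varepsilon<|C^c|$. By Lemma \ref{lem-slide} the limit points of its trajectory would contain $gC$, contradicting the choice of $\varepsilon$.

Now suppose that $E\subsetneq F$ are proper and exact. The family $\mathcal I=\{P:E\subset P\subset F\}$ is closed and invariant under $T$. Let $C$ minimize $D$ on the compact set $\mathcal I\cap\cS$. By Theorem \ref{th-descent}, every minimizer is exact. Exchanging the classes if necessary, assume that $C\neq F$. Take $\varepsilon$ as in \eqref{escape}. By continuity, there is $0<\delta<\varepsilon$ such that $T$ maps the closed $\delta$-neighborhood of $C$ into its $\varepsilon$-neighborhood.

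Choose sets $C\subsetneq P_l\subset F$ with $|P_l\setminus C|\leq\delta$ and $P_l\to C$. By \eqref{escape} there is a first time $k_l\geq1$ at which $|T^{k_l}P_l\setminus C|>\delta$. A limit point $C^*$ of the sets $T^{k_l}P_l$ lies in $\mathcal I\cap\cS$, contains $C$, and satisfies
\[\delta\leq|C^*\setminus C|\leq\varepsilon,\qquad D(C^*)\leq\lim_lD(P_l)=D(C).\]
So $C^*$ is a minimizer, hence exact, and $P=C^*$ contradicts \eqref{escape}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-collapse}]
Suppose that the conclusion fails. Then $A_k:=T^kA\subset B_k:=T^kB$ are proper for all $k$. Let $a_k=|B_k\setminus A_k|$.

We check by induction that $a_k>0$. Since $A_{k+1}$ is proper and $\X$ is connected, the set $\{q_{A_k}<0\}$ has a boundary point relative to $\X$, at which $q_{A_k}=0$. If $a_k>0$, then $q_{B_k}>0$ near that point by \eqref{strict}. So $q_{A_k}<0<q_{B_k}$ on a nonempty relatively open subset of $\X$, and $a_{k+1}>0$.

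By Theorem \ref{th-descent} and Lemma \ref{lem-nested}, every limit point of $(A_k,B_k)$ has the form $(E,E)$ with $E$ proper and exact. Hence $a_k\to0$, and there are infinitely many $k$ such that $a_k\geq a_l$ for all $l\geq k$. Along a subsequence of these indices, $(A_k,B_k)$ converges to some $(E,E)$. The set $E$ is radial by Lemma \ref{lem-slide}. Lemma \ref{lem-expand} then gives $a_{k+L}\geq2a_k>a_k$ for large $k$ in this subsequence, a contradiction.
\end{proof}

\begin{corollary}\label{cor}
Let $\phi$ be uniform on an ellipsoid $\X$.

(i) If $E$ is proper and exact, then every $A\subsetneq E$ reaches $\emptyset$, and every $B\supsetneq E$ reaches $\X$, in finitely many rounds.

(ii) In a family of sets totally ordered by inclusion, at most one survives. The labelings that collapse contain an open dense set.

(iii) If $\phi(A)<1/2$ and $gA\cap A=\emptyset$ for some affine bijection $g$ of $\X$, then $T^kA=\emptyset$ for some $k$. This applies to every class strictly contained in one half of $\X$ cut by a hyperplane through the center.
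\end{corollary}

\begin{proof}
Part (i) and the first assertion of (ii) are immediate. A set $A$ with $\phi(A)\neq1/2$ is regular, so all iterates of $T$ are continuous at $A$. By Lemma \ref{lem-basic}(i), the collapsing sets of mass different from $1/2$ thus form an open family. This family is dense: every neighborhood contains three distinct nested sets, of which at most one survives and at most one has mass $1/2$.

For (iii), apply Theorem \ref{th-collapse} to $gA\subsetneq A^c$. Since $T^k(gA)=gT^kA$ and $T^k(A^c)=(T^kA)^c$, both alternatives say that $T^kA=\emptyset$.
\end{proof}

\begin{remark}
Connectedness of $\X$ is not enough. Fix $t$, and take closed unit balls $B_1,B_2$ so far apart that, for Lebesgue measure, $K_{B_1}<K_{B_2}$ on $B_1$. Join them by a tube $U$. If $U$ is thin enough, then $K_{B_1}<K_{B_2\cup U}$ on $B_1$, and symmetrically on $B_2$. For the uniform distribution on this dumbbell, $T$ preserves the family of sets $B_1\subset A\subset B_1\cup U$, so all of them survive.
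\end{remark}

\subsection{The number of rounds}\label{sec-time}
By \cite{Las}, one round changes little when $t$ is large. By Corollary \ref{cor}, many rounds at a fixed degree can erase the labels. The next result shows that labels last for a number of rounds of order $t^2$, and in general no longer.

\begin{theorem}\label{th-time}
(i) Assume that the density of $\phi$ lies between two positive constants on $\X$. For every $\varepsilon>0$ there is $c_\varepsilon>0$, independent of $t$, $m$ and $\A$, with the following property. If $A_j$ contains a ball $\ball(\z,\varepsilon)\subset\X$, then class $j$ of $T_t^k\A$ contains $\ball(\z,\varepsilon/2)$ for all $k\leq c_\varepsilon t^2$.

(ii) Let $m=2$ and let $\phi$ be uniform on the unit ball. There is $r_*>0$, depending only on $n$, such that $T_t^kA=\emptyset$ for all $A\subset\ball(0,r_*)$, all $t\geq1$ and all $k\geq t^2$.
\end{theorem}

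\begin{proof}
(i) Below, $c$ and $C$ denote positive constants depending only on $\phi$ and $\varepsilon$. Take $\z=0$ and let $R=\operatorname{diam}\X\geq2\varepsilon$. We may assume that $t\geq2n+2$, by taking $c_\varepsilon$ small. It suffices to show that if $A_j\supset\ball(0,r)$ with $\varepsilon/2\leq r\leq\varepsilon$, then class $j$ of $T\A$ contains $\ball(0,r-Ct^{-2})$.

Let $|\x|<r$. By \eqref{ball} and scaling,
\begin{equation}\label{own}
\Lambda_{A_j}(\x)\geq c\,t^{-n-1}.
\end{equation}
The other classes lie in the shell $\{r\leq|\y|\leq R\}$, and we bound their CFs with a test polynomial. Let $l=\lfloor t/(2n+2)\rfloor$, and let $\y'$ be the component of $\y$ orthogonal to a line through $0$ and $\x$. With $\mathrm{Ch}_i$ the Chebyshev polynomials, put
\[Q(\y):=\left(\frac{R\ \mathrm{Ch}_{2l+1}(|\y'|/R)}{(2l+1)\,|\y'|}\right)^n.\]
This is a polynomial of degree at most $2ln$, with $|Q(\x)|=1$ and $|Q(\y)|\leq\min\{1,R/(l|\y'|)\}^n$ for $|\y|\leq R$. On a sphere $\{|\y|=\rho\}$ with $r\leq\rho\leq R$, the set $\{|\y'|\leq a\}$ has area at most $Ca^{n-1}$. Summing over dyadic values of $a$ gives $\int Q^2\,dS\leq Cl^{1-n}$ on each such sphere.

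Next let $P$ be the univariate polynomial of degree at most $l$ that minimizes $\int_{r^2}^{R^2}P^2$ subject to $P(|\x|^2)=1$. Put $\xi=2(r^2-|\x|^2)/(R^2-r^2)\geq c\,(r-|\x|)$. The Legendre polynomials satisfy $L_i(1+\xi)\geq L_i'(1)\,\xi\geq i^2\xi/2$, so
\[\int_{r^2}^{R^2}P^2=\frac{R^2-r^2}{\sum_{i=0}^l(2i+1)L_i(1+\xi)^2}\leq\frac{C}{l^6\,(r-|\x|)^2}.\]
The polynomial $P(|\y|^2)Q(\y)$ has degree at most $t$ and modulus $1$ at $\x$. Integrating its square over the shell in polar coordinates gives
\[\Lambda_{A_i}(\x)\leq C\,t^{-n-5}(r-|\x|)^{-2},\qquad i\neq j.\]
This is smaller than the bound \eqref{own} once $t^2(r-|\x|)$ exceeds a constant, as required.

(ii) Work with Lebesgue measure, and let $\emptyset\neq A\subset\ball(0,r)$ with $r\leq1/2$. Let $\x\in\X$ satisfy $|\x|\geq r-t^{-2}$. Then $\x$ is within $t^{-2}$ of a closed ball of radius $1/4$ contained in $\{r\leq|\y|\leq1\}$. On that ball $K_{A^c}\leq4^nC_nt^{n+1}$ by \eqref{ball}. Restrict $K_{A^c}$, which has degree $2t$, to a line through $\x$ and the center of the ball. The extremal property of Chebyshev polynomials gives
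\[K_{A^c}(\x)\leq\mathrm{Ch}_{2t}(1+4t^{-2})\,4^nC_nt^{n+1}\leq e^6\,4^nC_n\,t^{n+1}.\]
On the other hand $1-|\x|/r\leq1/(rt^2)$, so by \eqref{ball},
\[K_A(\x)\geq r^{-n}\kappa_t(\x/r)\geq\tfrac12\,c_n\,r^{1/2-n}\,t^{n+1}.\]
Thus $K_A(\x)>K_{A^c}(\x)$ if $r\leq r_*$, for some $r_*\leq1/2$ depending only on $n$. Hence $TA\subset\ball(0,r-t^{-2})$, and the class is empty after at most $t^2$ rounds.
\end{proof}

\subsection{Application to a cloud of points}\label{sec-sample}
Let $\x(1),\x(2),\ldots$ be independent with distribution $\phi$, and let $\phi_N$ be the empirical measure of the first $N$ points. For $m=2$, label these points according to a set $A$. Then relabel the same cloud repeatedly by \eqref{def-T}, with $\phi_N$ in place of $\phi$ in \eqref{def-CF}.

\begin{proposition}
Suppose that $\phi(A)\neq1/2$ and $T^kA=\emptyset$, as in Corollary \ref{cor}(iii). Almost surely, for all large $N$, every point of the cloud carries the second label after $k+1$ rounds.
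\end{proposition}

\begin{proof}
Take $k$ minimal and put $A_l=T^lA$. Let $A_l^N\subset\X$ be the region given the first label after $l$ empirical rounds. We show by induction on $l\leq k$ that the empirical moment matrices of $A^N_l$ and of its complement converge almost surely to $\M_{A_l}$ and $\M_{A_l^c}$. For $l=0$ this is the law of large numbers.

Assume it for some $l<k$. As $A_l$ is proper and regular, for large $N$ one has $A^N_{l+1}=\{q^N\geq0\}$, where $q^N\to q_{A_l}\not\equiv0$ uniformly on $\X$. So for each $\varepsilon>0$, the sets $A^N_{l+1}$ and $\{q_{A_l}\geq0\}$ eventually differ only inside $\{|q_{A_l}|\leq\varepsilon\}$. The empirical mass of this last set converges to its $\phi$-mass, which tends to $0$ with $\varepsilon$. Together with the law of large numbers for $A_{l+1}$, this proves the claim for $l+1$.

For $l=k$, the empirical CF of the first class is at most $\phi_N(A_k^N)\to0$. That of the second class converges uniformly on $\X$ to $\Lambda_\X>0$. So the next round selects the second label everywhere.
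\end{proof}

\section{Conclusion}
At every finite degree the Christoffel classifier has exact partitions, and retraining is a descent method for the determinant of the joint moment matrix. With two classes, retraining preserves the two ends of a long, thin dumbbell. On an ellipsoid it has no stable nontrivial partition and generically ends with a single class. We have not determined whether Theorem \ref{th-collapse} holds for all convex bodies in dimension $n\geq2$, or for all compactly supported log-concave densities. Stability with three or more classes, where $T$ has no evident order to preserve, is also open, as is the sharpness of Theorem \ref{th-count}(ii) in general.

\end{document}
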